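\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\bi}{\operatorname{bi}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Csym}{C_{\mathrm{sym}}}

\begin{document}

\title{On the Side Information Outside Unicycles\\ in Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arbabjolfaei and Kim showed that every edge of a side information graph
that belongs to a unicycle (an induced directed cycle) is critical for
index coding. The question of how much capacity survives when only these
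edges are kept is studied. It is shown that the loss is unbounded even at
bounded broadcast rate: there are critical graphs of broadcast rate at
most 1601 whose unicycle edges alone require an arbitrarily large
broadcast rate. This remains true when the unicycle condition is
supplemented with any finite list of critical induced subgraphs. For
vector linear codes a partial converse is established. Keeping only the
unicycle edges at most squares the optimal linear rate, and this bound is
asymptotically attained along an infinite sequence of rates. Finally, for
infinitely many $n$, an explicit $n$-node problem is given in which the
loss is a factor of at least $n^{1/4}/4$.
\end{abstract}

\section{Introduction}

In the index coding problem of Birk and Kol~\cite{BK}, a server holds $n$
messages $x_j\in\{0,1\}^{t_j}$, $j\in V$, and broadcasts a single $r$-bit
index. Receiver $j$ already has the messages $x(A_j)$, where
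$A_j\subseteq V\setminus\{j\}$, and must recover $x_j$ without error. The
problem is identified with its side information graph $G$, which has an
edge $i\to j$ whenever $i\in A_j$. We will usually specify $G$ by its
\emph{interference sets}
\[
B_j(G)=V\setminus(A_j\cup\{j\}),
\]
and say that receiver $j$ \emph{lacks} the messages in $B_j$.

The \emph{capacity region} is the closure of the set of tuples with
$0\le R_j\le t_j/r$, $j\in V$, for some code. The largest $R$ for which it
contains $(R,\ldots,R)$ is the symmetric capacity $\Csym(G)$, and
$\beta(G)=1/\Csym(G)$ is the \emph{broadcast rate}. The \emph{linear
broadcast rate} $\lambda(G)\ge\beta(G)$ is the infimum of $r/t$ over all
finite fields and all linear codes that have $t$ symbols per message and
$r$ symbols in the index.

Tahmasbi, Shahrasbi, and Gohari~\cite{TSG} began the study of which side
information is actually needed.

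\begin{definition}
An edge is \emph{critical} if deleting it makes the capacity region
smaller. A graph is \emph{critical} if all its edges are.
\end{definition}

\begin{proposition}[Tahmasbi, Shahrasbi, and Gohari~\cite{TSG}]
\label{prop:bidir}
If $G$ contains both $i\to j$ and $j\to i$, then these
\emph{bidirectional} edges are critical.
\end{proposition}

A \emph{unicycle} of $G$ is an induced subgraph that consists of one
directed cycle and nothing else. A pair of bidirectional edges is the
shortest example.

\begin{proposition}[Arbabjolfaei and Kim~\cite{AK}]
\label{prop:uni}
All edges of a unicycle of $G$ are critical for $G$.
\end{proposition}

It is also shown in~\cite{AK} that the unicycle edges are exactly those
that affect the maximal acyclic induced subgraph (MAIS) bound
of~\cite{BBJK}, and that no other edge is critical when
$A_j\subseteq\{j-1,j+1\}$ for all $j$. On the other hand, \cite{AK}
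exhibits a five-node graph with a critical edge outside every unicycle.
Further discussion of criticality can be found in~\cite[Ch.~7]{AKbook}.

It is natural to ask whether such exceptional edges can matter much, and
whether the unicycle condition can be repaired by adding a list of
exceptions. The following definition makes both questions precise.

\begin{definition}
Let $\bi(G)$ and $U(G)$ be the spanning subgraphs of $G$ formed by its
bidirectional edges and by its unicycle edges, respectively. For $s\ge3$,
let $U_s(G)$ consist of $U(G)$ and every edge that is critical for some
induced subgraph of $G$ with at most $s$ nodes.
\end{definition}

Thus $\bi(G)\subseteq U(G)\subseteq U_s(G)\subseteq G$. All edges of
$U_s(G)$ are critical for $G$, because the capacity region of an induced
subgraph is a coordinate section of that of $G$. Every valid criticality
test that looks for unicycles and for finitely many other induced
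subgraphs certifies only edges of $U_s(G)$, for some fixed $s$.

Some loss follows from known results. Let $V=\mathbb{Z}_5$ and
$B_j=\{j+2\}$. The two symbols $\sum_j x_j$ and $\sum_j jx_j$ over $\F_5$
serve all receivers, whereas $U(G)$ is the bidirectional pentagon, whose
broadcast rate is $5/2$~\cite{BKL11}. The lexicographic powers of Blasiak,
Kleinberg, and Lubetzky~\cite{BKL11} then give graphs with
$\beta(U(G))\approx\beta(G)^{1.32}$, a loss of a factor of about
$n^{0.139}$. We are not aware of a stronger example in the literature.

In this paper, we establish the following.
\begin{enumerate}
\item For every $s$, the rate $\beta(U_s(G))$ is unbounded over critical
graphs with $\beta(G)\le1601$ (Theorem~\ref{thm:main}). Hence the edges
certified by the unicycle condition, or by any finite extension of it, do
not guarantee a broadcast rate bounded by any function of $\beta(G)$.
\item For linear codes there is such a guarantee, namely
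$\lambda(U(G))\le\lambda(G)^2$. Neither the exponent nor the leading
constant can be improved, even for $U_s(G)$ (Theorem~\ref{thm:linear}).
\item For every fourth power $n>1$, some $n$-node graph has
$\beta(U(G))/\beta(G)\ge n^{1/4}/4$ (Theorem~\ref{thm:poly}).
\end{enumerate}

Several ingredients come from earlier work. Combining linear index codes
of different characteristics is an idea of Lubetzky and Stav~\cite{LS},
and the set system that we use for this purpose is Alon's
variant~\cite{Alon} of the Frankl--Wilson construction~\cite{FW}. We use
algebraic curves in the same way as in fast multiplication~\cite{CC} and
multiplicative secret sharing~\cite{ChenCramer}. The results on linear
codes rest on fooling-set matrices~\cite{DHS,FHLT}.

Section~\ref{sec:bounds} prepares the upper bounds on the symmetric
capacity. Section~\ref{sec:sparse} reduces questions about $U_s(G)$ to
questions about $\bi(G)$. The main result is proved in
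Section~\ref{sec:main}, with two constructions deferred to the appendices.
Section~\ref{sec:linear} treats linear codes, and Section~\ref{sec:poly}
treats the dependence on $n$. Throughout, $[1:k]=\{1,\ldots,k\}$ and
$G|_S$ is the subgraph induced by $S$.

\section{Some Bounds on the Symmetric Capacity}
\label{sec:bounds}

A \emph{normalized polymatroid} on $V$ is a nondecreasing submodular
function $f$ on the subsets of $V$ with $f(\emptyset)=0$ and $f(V)\le1$.
We write $f(S\mid T)=f(S\cup T)-f(T)$ and omit braces around singletons.
This quantity is subadditive in $S$ and nonincreasing in $T$. It satisfies
the triangle inequality
\begin{equation}
\label{eq:triangle}
f(S\mid T)\le f(S\mid W)+f(W\mid T),
\end{equation}
since $f(S\mid T)\le f(S\cup W\mid T)=f(S\mid W\cup T)+f(W\mid T)$. By
telescoping, it also satisfies the chain inequality
\begin{equation}
\label{eq:chain}
\sum_{l=1}^L f(S_l\mid S_1\cup\cdots\cup S_{l-1})\le1.
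\end{equation}
Define
\[
P(G)=\max_f\,\min_{j\in V}f(j\mid B_j(G)),
\]
where $f$ ranges over the normalized polymatroids on $V$. The following is
a form of the standard polymatroidal bound~\cite{BKL11}.

\begin{proposition}
\label{prop:pm}
For every $G$, $\Csym(G)\le P(G)$. If $G$ is acyclic and has $m$ nodes,
then $P(G)\le1/m$.
\end{proposition}

\begin{IEEEproof}
Given a code, let the messages $X_j$ be independent and uniform, and let
$Y$ be the index. The function
$H(Y\mid X(T))=H(Y,X(T))-\sum_{j\in T}t_j$ is submodular and nonincreasing
in $T$. Hence $f(S)=H(Y\mid X(V\setminus S))/r$ is a normalized
polymatroid, and
\[
f(j\mid B_j)=I(X_j;Y\mid X(A_j))/r=t_j/r.
\]
For the second claim, order the nodes so that each lacks all earlier
messages, and apply~\eqref{eq:chain}.
\end{IEEEproof}

The next lemma allows us to use a graph $H$ as if it were an induced
subgraph of $G$, provided that the interference required by $H$ is nearly
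spanned by the interference present in $G$.

\begin{lemma}
\label{lem:transfer}
Let $\phi$ be a random map from the nodes of $H$ to the nodes of $G$.
Suppose that
\[
\E f\bigl(\phi(B_i(H))\bigm| B_{\phi(i)}(G)\bigr)\le\delta
\]
for every node $i$ of $H$ and every normalized polymatroid $f$ on the
nodes of $G$. Then $P(G)\le P(H)+\delta$.
\end{lemma}

\begin{IEEEproof}
Let $f$ attain $P(G)$. Then $g(S)=\E f(\phi(S))$ is a normalized
polymatroid on the nodes of $H$. By~\eqref{eq:triangle}, for every $i$,
\[
P(G)\le\E f\bigl(\phi(i)\bigm| B_{\phi(i)}(G)\bigr)
\le g(i\mid B_i(H))+\delta .
\]
Taking the minimum over $i$ completes the proof.
\end{IEEEproof}

\section{From Unicycles to Bidirectional Edges}
\label{sec:sparse}

\begin{definition}
The \emph{conflict graph} of $G$ is the undirected graph in which $i$ and
$j$ are adjacent if $i\in B_j$ or $j\in B_i$.
\end{definition}

The neighborhood of $j$ in the conflict graph is $B_j(\bi(G))$.

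\begin{lemma}
\label{lem:local}
If $s\ge3$ and the conflict graph $F$ of $G$ has no odd cycle of length at
most $s$, then $U_s(G)=\bi(G)$.
\end{lemma}

\begin{IEEEproof}
A unicycle with three or more nodes has no bidirectional edge, so its
nodes form a clique of $F$. Since $F$ has no triangle, $U(G)=\bi(G)$.

Now let $|S|\le s$, so that $F|_S$ is bipartite. By the MAIS bound, the
capacity region of $G|_S$ lies in the polytope
\[
\{R\in[0,1]^S\colon R_i+R_j\le1\text{ for all edges $ij$ of }F|_S\}.
\]
For a bipartite graph, the vertices of this polytope are the indicator
vectors of the independent sets. An independent set of $F$ is a clique of
$\bi(G)$, and its indicator vector is achieved by sending the sum of its
messages. By time sharing, the whole polytope is achievable with
bidirectional edges alone. Thus no other edge is critical for $G|_S$.
\end{IEEEproof}

Any graph can be brought into this form at an arbitrarily small cost. The
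construction is in the spirit of Zykov's triangle-free graphs of large
chromatic number~\cite{Zykov}.

\begin{lemma}
\label{lem:sparse}
For every $G$, $s\ge3$, and $\delta>0$, there is a graph $G'$ whose
conflict graph has no odd cycle of length at most $s$, such that
$\beta(G')\le\beta(G)$, $\lambda(G')\le\lambda(G)$, and
\[
P(\bi(G'))\le P(\bi(G))+\delta .
\]
\end{lemma}

\begin{IEEEproof}
We give a construction that satisfies the three inequalities and at least
triples the length of a shortest odd cycle of the conflict graph. Applying
it $s$ times, with $\delta/s$ in place of $\delta$, proves the lemma.

Let $F=(V,E)$ be the conflict graph of $G$, and let $L\ge|V|/\delta$ be an
integer. The nodes of $G'$ are the pairs $(i,z)$ with $i\in V$ and
$z\in[1:L]^E$. Receiver $(i,z)$ lacks $(j,z')$ if and only if
$j\in B_i(G)$ and the vectors $z,z'$ differ in coordinate $\{i,j\}$ and in
no other coordinate.

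\emph{Rates.} Apply a code for $G$ to the sums $\sum_z x_{(j,z)}$,
$j\in V$. Receiver $(i,z)$ knows the sums with $j\in A_i$, so it can
decode the $i$th sum. It knows all terms of that sum except its own
message. This operation preserves both the rate and linearity.

\emph{The bound on $P$.} Let $\phi(i)=(i,z)$, with one uniformly random
$z$ for all $i$. Fix an edge $\{i,j\}$ of $F$ and all coordinates of $z$
except $\{i,j\}$. Let $z_1,\ldots,z_L$ be the remaining possibilities for
$z$. Node $(i,z_l)$ is in conflict with $(j,z_k)$ for all $k\ne l$.
Therefore, by~\eqref{eq:chain},
\[
\sum_{l=1}^L f\bigl((j,z_l)\bigm| B_{(i,z_l)}(\bi(G'))\bigr)\le1
\]
for every normalized polymatroid $f$. After averaging over $z$ and summing
over the neighbors $j$ of $i$, Lemma~\ref{lem:transfer} gives
$P(\bi(G'))\le P(\bi(G))+|V|/L$.

\emph{Odd cycles.} An odd cycle in the conflict graph of $G'$ projects to
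a closed walk of odd length in $F$. Each step along an edge changes the
coordinate of that edge and no other, so the walk uses no edge exactly
once. The edges used an odd number of times form a graph with even degrees
and an odd number of edges. This graph contains an odd cycle of $F$, and
the walk uses each edge of that cycle at least three times.
\end{IEEEproof}

\section{The Unbounded Loss}
\label{sec:main}

\begin{theorem}
\label{thm:main}
For every $s\ge3$ and every $M$, there is a critical side information
graph $G$ such that
\[
\beta(G)\le1601\quad\text{and}\quad\beta(U_s(G))\ge M .
\]
\end{theorem}

The proof needs two ingredients. The first supplies two kinds of
interference such that each can be handled at rate $4$, while handling
both requires an arbitrarily large rate. It is proved in
Appendix~\ref{app:group}.

\begin{proposition}
\label{prop:group}
For every $\epsilon>0$, there are a finite group $\Omega$ and subsets
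$\Gamma_0,\Gamma_1\subseteq\Omega\setminus\{1\}$ with the following
properties.
\begin{enumerate}
\item The graphs $H_0$ and $H_1$ on $\Omega$ defined by
$B_\sigma(H_0)=\sigma\Gamma_0$ and $B_\sigma(H_1)=\sigma\Gamma_1^{-1}$
both have broadcast rate at most $4$.
\item Let $\Gamma=\Gamma_0\cup\Gamma_1$ and let $\sigma$ be uniform on
$\Omega$. Then $\E f(\sigma\mid\sigma\Gamma)\le\epsilon$ for every
normalized polymatroid $f$ on $\Omega$.
\end{enumerate}
\end{proposition}

The second ingredient supplies many decompositions of the identity matrix
from one short list of matrices of rank at most one. It is proved in
Appendix~\ref{app:curve}.

\begin{proposition}
\label{prop:curve}
Let $\F=\F_{1024}$. For every $m$, there are an integer $D\ge1$, a set $J$
of size $200D$, column vectors $u_c,w_c\in\F^D$ for $c\in J$, and sets
$T_1,\ldots,T_m\subseteq J$ such that for all $i<j$, some
$\Delta_{ij}\subseteq T_i\setminus T_j$ satisfies
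\begin{equation}
\label{eq:identity}
\sum_{c\in\Delta_{ij}}w_cu_c^\T=I_D .
\end{equation}
\end{proposition}

The graph below has $m$ types of receivers and one coordinate in $\Omega$
for each $c\in J$. On each coordinate, a receiver meets only one of the
two kinds of interference. Once the unidirectional edges are deleted, it
meets both, and the $m$ types can no longer share the channel.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $m\ge\max\{2,3M\}$. Apply Proposition~\ref{prop:curve} with
this $m$ and Proposition~\ref{prop:group} with $\epsilon=1/m^2$.

\emph{The graph.} For $z\in\Omega^J$, $\gamma\in\Omega$, and
$\Delta\subseteq J$, let $z\gamma^\Delta$ be obtained from $z$ by
replacing $z_c$ with $z_c\gamma$ for each $c\in\Delta$. Let $G_0$ have
node set $[1:m]\times\Omega^J$. Receiver $(i,z)$ lacks exactly the
messages
\begin{align}
&\bigl(j,z\gamma^{\Delta_{ij}}\bigr), && j>i,\ \gamma\in\Gamma_0,
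\label{eq:up}\\
&\bigl(j,z\gamma^{\Delta_{ji}}\bigr), && j<i,\ \gamma\in\Gamma_1^{-1}.
\label{eq:down}
\end{align}

\emph{Encoding.} Let each message be a vector in $\F^D$, and let $y$ be
the sum of all messages. For $c\in J$ and $\sigma\in\Omega$, define
\[
y_c(\sigma)=\sum_{(j,z')\colon z'_c=\sigma}u_c^\T x_{(j,z')}\in\F .
\]
The server sends $y$. In addition, for each $c\in J$, it treats
$(y_c(\sigma),\sigma\in\Omega)$ as a tuple of messages and encodes it
twice, once with a code for $H_0$ and once with a code for $H_1$.

These operations are performed on $\ell$ message tuples in parallel. Each
$y_c(\sigma)$ is then a string of $10\ell$ bits, and each of the $2|J|$
codewords can be chosen to have at most $(4+o(1))10\ell$ bits as
$\ell\to\infty$. Each message has $10\ell D$ bits, so the limiting
broadcast rate is at most
\[
1+8|J|/D=1601 .
\]

\emph{Decoding.} Consider receiver $v=(i,z)$ and a coordinate $c\in J$.

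If $c\in T_i$, then $c\notin\Delta_{ji}$ for all $j<i$. Hence every
message $(j,z')$ that $v$ does not know, including its own, has
$z'_c\in\{z_c\}\cup z_c\Gamma_0$. The receiver can compute $y_c(\sigma)$
for all $\sigma$ outside this set, and so it recovers $y_c(z_c)$ from the
codeword for $H_0$.

If $c\notin T_i$, then $c\notin\Delta_{ij}$ for all $j>i$. Every unknown
message now has $z'_c\in\{z_c\}\cup z_c\Gamma_1^{-1}$, and the receiver
recovers $y_c(z_c)$ from the codeword for $H_1$.

For $v'=(j,z')\in B_v$, let $\Delta(v')=\{c\colon z'_c\ne z_c\}$. Since
$1\notin\Gamma$, this set is $\Delta_{ij}$ in case~\eqref{eq:up} and
$\Delta_{ji}$ in case~\eqref{eq:down}. By removing the known terms from
$u_c^\T y-y_c(z_c)$, the receiver obtains
\[
\eta_c=\sum_{v'\in B_v\colon c\in\Delta(v')}u_c^\T x_{v'} .
\]
By~\eqref{eq:identity},
\[
\sum_{c\in J}w_c\eta_c
=\sum_{v'\in B_v}\ \sum_{c\in\Delta(v')}w_cu_c^\T x_{v'}
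=\sum_{v'\in B_v}x_{v'} .
\]
Subtracting this vector and the known messages from $y$ leaves $x_v$.
Thus $\beta(G_0)\le1601$.

\emph{The bidirectional part.} Let $f$ be a normalized polymatroid on the
nodes of $G_0$. Fix $i<j$ and write $\Delta=\Delta_{ij}$. Nodes $(i,z)$
and $(j,z\gamma^\Delta)$ are in conflict for every $\gamma\in\Gamma$.
Indeed, the first lacks the second if $\gamma\in\Gamma_0$, and the second
lacks the first if $\gamma\in\Gamma_1$.

For each $z^0\in\Omega^J$, the function
\[
f_{z^0}(S)=f\bigl(\{(j,z^0\sigma^\Delta)\colon\sigma\in S\}\bigr)
\]
is a normalized polymatroid on $\Omega$. If $z^0$ and $\sigma$ are
independent and uniform, then $z=z^0\sigma^\Delta$ is uniform, and
$z\gamma^\Delta=z^0(\sigma\gamma)^\Delta$. Hence, by
Proposition~\ref{prop:group},
\[
\E f\bigl((j,z)\bigm| B_{(i,z)}(\bi(G_0))\bigr)
\le\E f_{z^0}(\sigma\mid\sigma\Gamma)\le\epsilon .
\]
Now let $H$ be the acyclic graph on $[1:m]$ with
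$B_i(H)=\{j\colon j>i\}$, and let $\phi(i)=(i,z)$ with $z$ uniform. By
subadditivity, Lemma~\ref{lem:transfer} applies with $\delta=m\epsilon$.
Together with Proposition~\ref{prop:pm}, it gives
\[
P(\bi(G_0))\le1/m+m\epsilon=2/m .
\]

\emph{Conclusion.} Apply Lemma~\ref{lem:sparse} to $G_0$ with
$\delta=1/m$. From the resulting graph, delete noncritical edges one at a
time until a critical graph $G$ remains. The deletions preserve the
capacity region, so $\beta(G)\le1601$. By Proposition~\ref{prop:bidir},
they also preserve the bidirectional edges, and hence the conflict graph.
Lemma~\ref{lem:local} gives $U_s(G)=\bi(G)$, and therefore
$\beta(U_s(G))\ge1/P(\bi(G))\ge m/3\ge M$.
\end{IEEEproof}

\section{A Partial Converse}
\label{sec:linear}

For linear codes the loss is bounded in terms of the rate. The first part
of the next theorem is the fooling-set argument of Dietzfelbinger,
Hromkovi\v{c}, and Schnitger~\cite{DHS}, written for block matrices. The
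second part shows that unicycles and finite lists do not improve on it
asymptotically.

\begin{theorem}
\label{thm:linear}
\mbox{}
\begin{enumerate}
\item For every $G$, $\lambda(U(G))\le\lambda(\bi(G))\le\lambda(G)^2$.
\item Let $k-1$ be a prime power, $s\ge3$, and $\epsilon>0$. There is a
graph $G$ with $\lambda(G)\le k$ and
\[
\lambda(U_s(G))\ge\beta(U_s(G))\ge k^2-k+1-\epsilon .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
A linear encoder has the form $\sum_jM_jx_j$ with $r\times t$ matrices
$M_j$. It is decodable if and only if there are $t\times r$ matrices $D_j$
with $D_jM_j=I$ and $D_jM_i=0$ for all $i\in B_j$. Given such a code for
$G$, put $M'_j=M_j\otimes D_j^\T$ and $D'_j=D_j\otimes M_j^\T$. Then
\[
D'_jM'_i=(D_jM_i)\otimes(D_iM_j)^\T .
\]
This matrix is the identity if $i=j$, and it is zero if $i$ and $j$ are in
conflict. We thus have a linear code for $\bi(G)$ of broadcast rate
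$r^2/t^2$, which proves the first part.

For the second part, let $m=k^2-k+1$. Friesen, Hamed, Lee, and
Theis~\cite[proof of Th.~4.1]{FHLT} showed that if $k-1$ is a power of a
prime $p$, then there is an $m\times m$ matrix $W$ over $\F_p$ of rank at
most $k$, with nonzero diagonal entries and with $W_{ij}W_{ji}=0$ for all
$i\ne j$. Define $G_0$ by $A_j=\{i\ne j\colon W_{ji}\ne0\}$. The vector
$Wx$ can be conveyed by $k$ linear combinations of the messages, so
$\lambda(G_0)\le k$. On the other hand, $\bi(G_0)$ has no edges, so
$P(\bi(G_0))\le1/m$. Lemmas~\ref{lem:local} and~\ref{lem:sparse} now give
a graph $G$ with $\lambda(G)\le k$ and $\Csym(U_s(G))\le1/m+\delta$, where
$\delta>0$ is arbitrary.
\end{IEEEproof}

\begin{remark}
By the first part, the graphs in Theorem~\ref{thm:main} have
$\lambda(G)\ge\sqrt M$. The use of a nonlinear code there is unavoidable
for large $M$.
\end{remark}

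\begin{remark}
We have not optimized the constant $1601$, and we do not know its best
value. It cannot be replaced by $2$. Indeed, $\beta(G)\le2$ implies
$\lambda(G)\le2$~\cite{BKL13,MCJ}, and hence $\beta(U(G))\le4$.
\end{remark}

\section{A Class of Problems with Polynomial Loss}
\label{sec:poly}

The graphs constructed so far are very large. In this section, we keep a
quadratic loss in the rate while using only polynomially many nodes. For
$k\ge2$, let $G_k$ have the $n=k^4$ nodes
\[
(a,b,z)\in[1:k]\times[1:k]\times[1:k^2].
\]
Receiver $(a,b,z)$ lacks $(a',b',z')$ if and only if
\begin{align}
&z'=z,\quad b'\ne b,\quad (a',b')\prec(a,b),\quad\text{or}
\label{eq:kind1}\\
&z'\ne z,\quad b'=b,\quad a'>a,
\label{eq:kind2}
\end{align}
where $\prec$ is the lexicographic order.

\begin{theorem}
\label{thm:poly}
We have $\lambda(G_k)\le2k$ and $\beta(U(G_k))\ge k^2/2$. In particular,
$\beta(U(G_k))/\beta(G_k)\ge n^{1/4}/4$.
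\end{theorem}

\begin{IEEEproof}
Over $\F_2$, the server sends the $k$ sums of the messages with a given
first coordinate and the $k$ sums of the messages with a given second
coordinate. Receiver $(a,b,z)$ adds the sum for second coordinate $b$ to
the sums for all first coordinates $a'>a$. In the result, its own message
occurs once, a message of kind~\eqref{eq:kind1} does not occur, and a
message of kind~\eqref{eq:kind2} occurs twice. Hence $\lambda(G_k)\le2k$.

No two receivers lack each other's messages. Any two nodes are therefore
joined by an edge, and a unicycle has at most three nodes. A unicycle with
three nodes would be a triangle of the conflict graph. If two sides of a
triangle are of kind~\eqref{eq:kind1}, then its nodes share the coordinate
$z$. If two sides are of kind~\eqref{eq:kind2}, then its nodes share the
coordinate $b$. In either case all three sides are of the same kind, so
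they are directed by a linear order and do not form a cycle. Thus
$U(G_k)=\bi(G_k)$.

Let $H$ be the graph on $[1:k]^2$ with no edges, and let
$\phi(a,b)=(a,b,z)$ with $z$ uniform. Fix $(a,b)$ and put
$S_z=\{(a',b,z)\colon a'\ne a\}$. Node $(a,b,z)$ is in conflict with all
of $\phi(B_{(a,b)}(H))\setminus S_z$, and with all of $S_{z'}$ for every
$z'\ne z$. By~\eqref{eq:chain}, Lemma~\ref{lem:transfer} applies with
$\delta=1/k^2$. It gives $P(\bi(G_k))\le2/k^2$.
\end{IEEEproof}

\begin{remark}
Since $\lambda(U(G))\le\min\{n,\lambda(G)^2\}$, the ratio
$\lambda(U(G))/\lambda(G)$ never exceeds $\sqrt n$. Its worst-case
exponent in $n$ thus lies between $1/4$ and $1/2$. We leave the exact
value open.
\end{remark}

\appendices

\section{Proof of Proposition~\ref{prop:group}}
\label{app:group}

Fix primes $p<q$ with $2^{1-p}\le\epsilon$. We first prove a bound for
pairs of nodes that interfere only through a matrix of very small rank. We
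then enlarge the rank step by step, taking a square root of the bound each
time.

\emph{Step 1: The set system.} This step follows~\cite{FW,Alon}. Let $a_0$
be a power of two and let $\nu=\lfloor2^{a_0/(q-1)}\rfloor$. Since
$(pq-1)/(q-1)>p$, we can take $a_0$ so large that $[1:\nu]$ has
$L_0=2^{pa_0}$ distinct subsets $X_1,\ldots,X_{L_0}$ of size $pq-1$.

For $\pi\in\{p,q\}$, let $\xi_l^\pi$ be the indicator vector over $\F_\pi$
of the family of $(\pi-1)$-element subsets of $X_l$. Its length is
$\binom{\nu}{\pi-1}\le2^{a_0}$, and
\[
(\xi_l^\pi)^\T\xi_k^\pi=\binom{|X_l\cap X_k|}{\pi-1}\bmod\pi .
\]
This value is $1$ if $|X_l\cap X_k|\equiv-1\pmod\pi$ and $0$ otherwise.
For $k=l$, it is $1$ in both fields. For $k\ne l$, we have
$0\le|X_l\cap X_k|<pq-1$, so it is $0$ in at least one field.

\emph{Step 2: The group.} Let $d=a_0L_0$ and $N=2^{d-1}$. For a
$4N\times4N$ matrix $Z$, let $[Z]$ denote its upper left $N\times N$
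block. Define
\[
\Omega=\GL(4N,\F_p)\times\GL(4N,\F_q),
\]
write its elements as $\gamma=(\gamma_p,\gamma_q)$, and put
\[
\Gamma_0=\{\gamma\colon[\gamma_p]=0\},\qquad
\Gamma_1=\{\gamma\colon[\gamma_q]=0\}.
\]
Neither set contains the identity.

For $H_0$, take messages $x_\tau\in\F_p^N$, append zeros to obtain
$\bar x_\tau\in\F_p^{4N}$, and send $\sum_\tau\tau_p\bar x_\tau$. Receiver
$\sigma$ multiplies by $\sigma_p^{-1}$ and keeps the first $N$
coordinates. It obtains $\sum_\tau[\sigma_p^{-1}\tau_p]x_\tau$, in which
the coefficient is $I$ for $\tau=\sigma$ and $0$ for
$\tau\in\sigma\Gamma_0$.

For $H_1$, take messages in $\F_q^N$ and send
$\sum_\tau(\tau_q^{-1})^\T\bar x_\tau$. Receiver $\sigma$ multiplies by
$\sigma_q^\T$. The coefficient of $x_\tau$ in the first $N$ coordinates is
$[\tau_q^{-1}\sigma_q]^\T$, which is $I$ for $\tau=\sigma$ and $0$ for
$\tau\in\sigma\Gamma_1^{-1}$. This proves the first property.

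\emph{Step 3: An averaged chain inequality.} Fix a normalized polymatroid
$f$ on $\Omega$ and define
\[
e(\gamma)=\E f(\sigma\gamma\mid\sigma\Gamma),
\]
where $\sigma$ is uniform. Then $e$ vanishes on $\Gamma$, and our goal is
to show that $e(1)\le\epsilon$. For any
$\gamma,\rho_1,\ldots,\rho_L\in\Omega$, inequality~\eqref{eq:triangle} and
subadditivity give
\begin{align*}
f(\sigma\rho_l\gamma\mid\sigma\rho_l\Gamma)
&\le f\bigl(\sigma\rho_l\gamma\bigm|\{\sigma\rho_k\gamma\colon k<l\}\bigr)\\
&\quad+\sum_{k<l}f(\sigma\rho_k\gamma\mid\sigma\rho_l\Gamma).
\end{align*}
Sum over $l$, use~\eqref{eq:chain}, and take the expectation. Since each
$\sigma\rho_l$ is uniform,
\begin{equation}
\label{eq:key}
L\,e(\gamma)\le1+\sum_{1\le k<l\le L}e(\rho_l^{-1}\rho_k\gamma).
\end{equation}

\emph{Step 4: Choosing the elements $\rho_l$.} The following lemma will be
applied separately in the two fields.

\begin{lemma}
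\label{lem:ranks}
Let $K$ be a field, $Z\in\GL(4N,K)$, and $h=\rk[Z]$. Let $Y_1,\ldots,Y_L$
be $2N\times h$ matrices with $Y_l^\T Y_l=I_h$. Then there are
$\rho_1,\ldots,\rho_L\in\GL(4N,K)$ such that
\[
\rk[\rho_l^{-1}\rho_kZ]=\rk(Y_l^\T Y_k)\quad\text{for all }k,l.
\]
\end{lemma}

\begin{IEEEproof}
Let $\mathcal U$ be the span of the first $N$ columns of $Z$, and let
$\mathcal W$ be the space of vectors whose first $N$ coordinates vanish.
For invertible $\rho$ and $\rho'$,
\begin{equation}
\label{eq:corner}
\rk[\rho^{-1}\rho'Z]=N-\dim(\rho'\mathcal U\cap\rho\mathcal W).
\end{equation}
Write $K^{4N}=K^{2N}\oplus K^N\oplus K^N$. Choose subspaces
$\mathcal S,\mathcal S'\subseteq K^N$ of dimensions $N-h$ and $h$,
respectively, and put
\[
\mathcal U_l=\operatorname{im}Y_l\oplus\mathcal S\oplus0,\qquad
\mathcal W_l=\ker Y_l^\T\oplus K^N\oplus\mathcal S' .
\]
Then $\dim\mathcal U_l=N$, $\dim\mathcal W_l=3N$, and
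\[
\dim(\mathcal U_k\cap\mathcal W_l)=N-\rk(Y_l^\T Y_k).
\]
In particular,
$\dim(\mathcal U_l\cap\mathcal W_l)=N-h=\dim(\mathcal U\cap\mathcal W)$.
Up to an invertible linear map, a pair of subspaces is determined by their
dimensions and the dimension of their intersection. Hence some $\rho_l$
satisfies $\rho_l\mathcal U=\mathcal U_l$ and
$\rho_l\mathcal W=\mathcal W_l$. The claim now follows
from~\eqref{eq:corner}.
\end{IEEEproof}

\emph{Step 5: Induction on the rank.} For $a\in\{1,2,4,\ldots,a_0\}$, let
$\Omega_a$ be the set of $\gamma\in\Omega$ for which both $[\gamma_p]$ and
$[\gamma_q]$ have rank at most $2^{d-a}$. We show by downward induction on
$a$ that
\begin{equation}
\label{eq:induction}
e(\gamma)\le2\cdot2^{-pa}\quad\text{for all }\gamma\in\Omega_a .
\end{equation}
Write $h_\pi=\rk[\gamma_\pi]$ for $\pi\in\{p,q\}$. We may assume that both
ranks are positive, since otherwise $e(\gamma)=0$.

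First let $a=a_0$. Over $\F_\pi$, take $Y_l=\xi_l^\pi\otimes I_{h_\pi}$
for $l\in[1:L_0]$. This matrix has at most $2^{a_0}h_\pi\le2N$ rows, and
we pad it with zero rows. By Step~1, $Y_l^\T Y_l=I$ in both fields, and
for $k\ne l$, $Y_l^\T Y_k=0$ in at least one field.
Lemma~\ref{lem:ranks} gives elements $\rho_l\in\Omega$ with
$\rho_l^{-1}\rho_k\gamma\in\Gamma$ for all $k\ne l$. By~\eqref{eq:key},
$e(\gamma)\le1/L_0=2^{-pa_0}$.

Next let $a<a_0$, assume~\eqref{eq:induction} for $2a$, and put
$L=2^{pa}$. Index the $2N$ rows by the strings in $\{0,1\}^d$. Since
$aL\le d$, there are $L$ disjoint blocks of $a$ positions. Let $S_l$ be
the set of strings that vanish on the $l$th block. Then $|S_l|=2^{d-a}$,
and $|S_k\cap S_l|=2^{d-2a}$ for $k\ne l$.

Over $\F_\pi$, let the columns of $Y_l$ be $h_\pi$ distinct unit vectors
indexed by elements of $S_l$. Then $Y_l^\T Y_l=I$, and
$\rk(Y_l^\T Y_k)\le2^{d-2a}$ for $k\ne l$. Lemma~\ref{lem:ranks} gives
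elements $\rho_l\in\Omega$ with $\rho_l^{-1}\rho_k\gamma\in\Omega_{2a}$
for all $k\ne l$. By~\eqref{eq:key} and the induction hypothesis,
\[
L\,e(\gamma)\le1+\binom L2\frac{2}{L^2}\le2,
\]
which proves~\eqref{eq:induction}.

Finally, $[I]$ has rank $N=2^{d-1}$, so the identity lies in $\Omega_1$.
Thus $e(1)\le2^{1-p}\le\epsilon$, which is the second property.

\section{Proof of Proposition~\ref{prop:curve}}
\label{app:curve}

We use the following theorem of Garcia and Stichtenoth~\cite{GS}. For
every prime power $\ell$, there is a sequence of algebraic function fields
in one variable with full constant field $\F_{\ell^2}$ such that the genus
$g$ tends to infinity and the number of rational places is
$(\ell-1+o(1))g$.

Take $\ell=32$ and $D=g+1$. For large $g$, there are distinct rational
places $Q,Q_1,\ldots,Q_{20D}$. Let $\mathcal L(k)$ be the space of
functions that have a pole of order at most $k$ at $Q$ and no other pole.
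By the Riemann--Roch theorem, $\dim\mathcal L(2g)=D$. A nonzero function
in $\mathcal L(4g)$ has at most $4g$ zeros. Hence, for every
$S\subseteq[1:20D]$ with $|S|>4g$, evaluation at the places $Q_\alpha$,
$\alpha\in S$, is injective on $\mathcal L(4g)$.

In particular, evaluation at all $20D$ places is injective on
$\mathcal L(2g)$. After renumbering the places, we can therefore choose a
basis $\psi_1,\ldots,\psi_D$ of $\mathcal L(2g)$ such that the vectors
\[
v_\alpha=(\psi_1(Q_\alpha),\ldots,\psi_D(Q_\alpha))^\T
\]
with $\alpha\in[1:D]$ are the unit vectors of $\F^D$.

Let $|S|>4g$. By injectivity, every linear functional on $\mathcal L(4g)$
is a linear combination of the evaluations at the places in $S$. Thus
there are $\mu_\alpha\in\F$ such that
\[
\sum_{\alpha=1}^D\psi(Q_\alpha)=\sum_{\alpha\in S}\mu_\alpha\psi(Q_\alpha)
\quad\text{for all }\psi\in\mathcal L(4g).
\]
Applying this identity to all products $\psi_k\psi_l$ gives
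\begin{equation}
\label{eq:quadrature}
I_D=\sum_{\alpha\in S}\mu_\alpha v_\alpha v_\alpha^\T .
\end{equation}

Let $S_1,\ldots,S_m$ be independent uniformly random subsets of $[1:20D]$.
For $i\ne j$, the size of $S_i\setminus S_j$ is binomial with mean $5D$.
Since $m$ is fixed, the law of large numbers shows that for large $g$,
some choice has $|S_i\setminus S_j|>4g$ for all $i\ne j$.

Finally, let $\theta_1,\ldots,\theta_{10}$ be a basis of $\F$ over $\F_2$,
and define
\begin{gather*}
J=[1:20D]\times[1:10],\qquad T_i=S_i\times[1:10],\\
u_{(\alpha,b)}=v_\alpha,\qquad w_{(\alpha,b)}=\theta_bv_\alpha .
\end{gather*}
For $i<j$, take~\eqref{eq:quadrature} with $S=S_i\setminus S_j$, and write
each $\mu_\alpha$ as a sum of distinct basis elements. Let $\Delta_{ij}$
consist of the pairs $(\alpha,b)$ such that $\alpha\in S$ and $\theta_b$
occurs in $\mu_\alpha$. Then $\Delta_{ij}\subseteq T_i\setminus T_j$,
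and~\eqref{eq:identity} holds.

\begin{thebibliography}{99}

\bibitem{BK}
Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over
broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.

\bibitem{TSG}
M.~Tahmasbi, A.~Shahrasbi, and A.~Gohari, ``Critical graphs in index
coding,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~33, no.~2, 2015,
arXiv:1312.0132.

\bibitem{AK}
F.~Arbabjolfaei and Y.-H. Kim, ``On critical index coding problems,''
2015, arXiv:1504.06760.

\bibitem{BBJK}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side
information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{AKbook}
F.~Arbabjolfaei and Y.-H. Kim, ``Fundamentals of index coding,''
\emph{Found. Trends Commun. Inf. Theory}, vol.~14, no.~3--4,
pp.~163--346, 2018.

\bibitem{BKL11}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and
the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011,
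arXiv:1108.2489.

\bibitem{LS}
E.~Lubetzky and U.~Stav, ``Nonlinear index coding outperforming the linear
optimum,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, 2009.

\bibitem{Alon}
N.~Alon, ``The Shannon capacity of a union,'' \emph{Combinatorica},
vol.~18, no.~3, 1998.

\bibitem{FW}
P.~Frankl and R.~M. Wilson, ``Intersection theorems with geometric
consequences,'' \emph{Combinatorica}, vol.~1, no.~4, 1981.

\bibitem{CC}
D.~V. Chudnovsky and G.~V. Chudnovsky, ``Algebraic complexities and
algebraic curves over finite fields,'' \emph{J. Complexity}, vol.~4, 1988.

\bibitem{ChenCramer}
H.~Chen and R.~Cramer, ``Algebraic geometric secret sharing schemes and
secure multi-party computations over small fields,'' in \emph{Proc.
CRYPTO}, 2006.

\bibitem{DHS}
M.~Dietzfelbinger, J.~Hromkovi\v{c}, and G.~Schnitger, ``A comparison of
two lower-bound methods for communication complexity,'' \emph{Theoret.
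Comput. Sci.}, vol.~168, no.~1, pp.~39--51, 1996.

\bibitem{FHLT}
M.~Friesen, A.~Hamed, T.~Lee, and D.~O. Theis, ``Fooling-sets and rank,''
\emph{European J. Combin.}, vol.~48, 2015, arXiv:1208.2920.

\bibitem{Zykov}
A.~A. Zykov, ``On some properties of linear complexes,'' \emph{Mat.
Sbornik}, vol.~24, 1949.

\bibitem{BKL13}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Broadcasting with side
information: Bounding and approximating the broadcast rate,'' \emph{IEEE
Trans. Inf. Theory}, vol.~59, no.~9, 2013.

\bibitem{MCJ}
H.~Maleki, V.~R. Cadambe, and S.~A. Jafar, ``Index coding---An
interference alignment perspective,'' \emph{IEEE Trans. Inf. Theory},
vol.~60, no.~9, 2014.

\bibitem{GS}
A.~Garcia and H.~Stichtenoth, ``A tower of Artin--Schreier extensions of
function fields attaining the Drinfeld--Vladut bound,'' \emph{Invent.
Math.}, vol.~121, pp.~211--222, 1995.

\end{thebibliography}

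\end{document}
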